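# EXACT ORDERS OF REGRET IN DENUMERABLE MARKOVIAN DECISION MODELS UNDER A ONE-SIDED BOUND

Claude

*Autonomous unpublished manuscript*

## NONTECHNICAL SUMMARY

Consider a machine which may be replaced by a new one at any time. Ross showed that some policy attains the least long run average cost $g$, and that this policy need not involve chance. Over $n$ periods it costs $ng$ plus a remainder, which we call the regret. This paper asks how small one policy can keep the regret for all $n$ together.

Suppose that the best discounted cost exceeds the discounted value of paying $g$ forever by at most a constant, whatever the discount factor and the starting state. For a machine which can be replaced, any one horizon can then be served with bounded regret. Serving all horizons is harder. Without randomization the regret can be held to the order of $n^{1/3}$, and in some models no lower. If the replacement times are drawn at random, the corresponding order is $\log n/\log\log n$.

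When no replacement is available, the two orders become $n^{1/2}$ and $n^{1/3}$. We also solve all four problems when the constant is replaced by a bound that grows with the discounting horizon.

## Introduction

The model is that of Ross [10]. The state space $I$ is denumerable, and each state has finitely many actions. Action $K$ in state $i$ costs $C(i,K)$ and leads to $j$ with probability $P(i,j:K)$. Costs are bounded. We write $X_t,\Delta_t$ for the state and action at time $t$, and $X_0=0$ unless stated otherwise.

A rule may use the whole history and may randomize. It is *Markov* if it uses only $t$ and $X_t$, and *non-random* if it never randomizes. In a *replacement process* every state has an action $a_0$ which leads to $0$ with certainty.

Let $g$ be the infimum, over all rules, of the lim sup of the expected average cost. Subtracting $g$ from the costs and rescaling, we assume throughout that

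$$g=0,\qquad |C(i,K)|\le 1 .$$

Put

$$Z(n)=\sum_{t<n}C(X_t,\Delta_t),\qquad r(n,R)=E_RZ(n),\qquad \rho(x,R)=\max_{0\le n\le x}r(n,R).$$

We call $r(n,R)$ the *regret* of $R$. For real $\tau\ge1$ let $\beta=1-1/\tau$, and let $V_\tau(i)$ be the least expected $\beta$-discounted cost from $i$. By Blackwell [3], one stationary deterministic rule $R_\tau$ attains it for all $i$.

If $V_\tau(j)-V_\tau(0)$ is uniformly bounded, the proof of [10, Theorem 1.2] gives a rule with bounded regret. In his Section 3 Ross keeps only half of this hypothesis:

$$V_\tau(j)\le V_\tau(0)+N\qquad\text{for all } j,\tau. \tag{1}$$

(A sequence of values of $\tau$ is enough for his purpose.) He shows that the rules $R_\tau$ are then nearly optimal, and that replacement processes satisfy (1). For these processes he constructs a non-random Markov rule with regret $o(n)$ [10, Theorem 4.3]. We determine how far this $o(n)$ can be improved.

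**Definition:** A *rate function* is a nondecreasing function $d$ on $[1,\infty)$, with $d(1)=1$, such that $d(t)/t$ is nonincreasing and tends to $0$. (It is necessarily continuous.) A process is *of order $d$* if $V_\tau(j)\le c\,d(\tau)$ for some constant $c$ and all $j,\tau$.

Every process satisfying (1) is of some order $d$. Our theorems cover every $d$, and for powers they give the following table, where $0<a<1$.

| Class of processes | Non-random rules | All rules |
|---|---|---|
| Replacement, order $1$ | $n^{1/3}$ | $\log n/\log\log n$ |
| General, order $1$ | $n^{1/2}$ | $n^{1/3}$ |
| Replacement, order $\tau^a$ | $n^{(1+a)/(3-a)}$ | $n^a$ |
| General, order $\tau^a$ | $n^{1/(2-a)}$ | $n^{(1+a)/(3-a)}$ |

Each entry makes two assertions:

- Every process of the class has a Markov rule of the stated kind whose regret is at most a constant times the entry.
- In some process of the class, no rule of that kind has regret of smaller order.

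The examples have deterministic transitions and at most three actions in each state. Those of order $1$ satisfy (1).

Much later work keeps the other half of the two-sided bound. Sennott [12], Schäl [11], and Feinberg, Kasyanov and Zadoianchuk [5] bound the relative values uniformly from below and pointwise from above. They obtain an optimality inequality, and so a regret which is bounded above. The table shows that Ross's half behaves differently.

Flynn [6] showed that discount optimality need not imply average optimality. In [7] he studied the opportunity cost of a rule, which is its $n$-stage cost less the least $n$-stage cost. For replacement processes of order $1$ this differs from the regret by a bounded amount (Remark 1.4), so the first row holds for it too. The Tauberian theorem of Lehrer and Sorin [8] concerns the optimal values, for which the rule may change with the horizon. Venel and Ziliotto [13] showed that in finite partially observed models no randomization is needed to come within $\epsilon n$ of the optimum at all large horizons. We know of no earlier determination of the orders in the table, or of the gap between its columns.

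Restarting on a growing schedule appears in [10], and is known in learning theory as the doubling trick [1]. Besson and Kaufmann [2] prove lower bounds for particular schedules in bandit problems. Luby, Sinclair and Zuckerman [9] find a logarithmic loss in restarting an algorithm whose running time has an unknown law. Our lower bounds concern a fully known model and are not restricted to restart schedules.

The first section collects some estimates. The second treats non-random rules in the replacement process. The third treats randomized rules: it gives the best constant in front of $\log n/\log\log n$, and a necessary and sufficient integral test for general $d$. The fourth gives upper bounds when there is no replacement action, and the fifth shows that they cannot be lowered.

## 1. On the relation between regret and discounted cost

The letter $c$ denotes constants which may change from line to line. They may depend on the process and on any fixed rule or rate function, but not on the time, the discount factor or the state.

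Let $p_\tau(t)=\beta^{t-1}/\tau$ for $t\ge1$. This is the geometric law with mean $\tau$. Changing the order of summation gives

$$E_R\sum_{t\ge0}\beta^tC(X_t,\Delta_t)=\sum_{t\ge1}p_\tau(t)\,E_RZ(t). \tag{2}$$

We shall use $\beta^\tau\le 1/e$, and $\beta^\tau\ge1/4$ when $\tau\ge2$.

Some of our rules are described by means of auxiliary random variables. By Derman and Strauch [4], the Markov rule which chooses $K$ in state $i$ at time $t$ with probability $P(\Delta_t=K\mid X_t=i)$ gives each pair $(X_t,\Delta_t)$ the same law as the original rule. It therefore has the same regret.

**Lemma 1.1:** (i) A process satisfying (1) is of order $d$ for some rate function $d$.

(ii) In a replacement process put

$$\kappa=\sup_iC(i,a_0),\qquad D(\tau)=V_\tau(0)+\kappa,\qquad f_\tau(t)=r(t,R_\tau)+\kappa .$$

Then (1) holds, $0\le\kappa\le1$, and $r(n,R)\ge-\kappa$ for all $n,R$. Consequently

$$f_\tau\ge0,\qquad \sum_{t\ge1}p_\tau(t)f_\tau(t)=D(\tau). \tag{3}$$

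**Proof:** (i) Let $F(\tau)=\sup_jV_\tau(j)$, so that $F(\tau)\le\tau$. By (1), (2) and $g=0$ we have $\limsup F(\tau)/\tau\le0$. Hence

$$\hat F(t)=\max\Big\{1,\ \sup_{s\ge1}F(s)\min(1,t/s)\Big\} \tag{4}$$

is a rate function, and it dominates $F$.

(ii) These arguments come from [10, Section 4]. We have $V_\tau(j)\le1+\beta V_\tau(0)\le2+V_\tau(0)$. Now follow $R$ for $n\ge 0$ periods, replace, and repeat forever. The average cost is at most $(r(n,R)+\kappa)/(n+1)$, and it is at least $g=0$. Finally, (3) follows from (2). QED

**Lemma 1.2:** Let $\tau\ge2$, $f(0)=0$, $|f(t+1)-f(t)|\le1$, and $\sum_t p_\tau(t)f^+(t)\le Q$. Then:

(i) $f(t)\le\beta^{-t/2}\sqrt{2\tau Q}$ for all $t$. In particular $f(t)\le\sqrt{8\tau Q}$ for $t\le\tau$.

(ii) If $\tau$ is an even integer, then $f(m)\le8Q$ for some integer $m\in[\tau/2,\tau)$.

**Proof:** (i) Suppose $y=f(t)>0$. Then $y\le t$, and $f(t-s)\ge y-s$ for $s=0,\dots,\lceil y\rceil-1$. These lower bounds add up to at least $y^2/2$, and each has weight $p_\tau(t-s)\ge\beta^t/\tau$.

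(ii) The interval contains $\tau/2$ integers, each of weight at least $1/(4\tau)$. QED

Fix a rate function $d$ and put $h(x)=\sqrt{x\,d(x)}$. Then $d(x)\le h(x)\le x$, and $\sqrt b\le h(bx)/h(x)\le b$ for $b\ge1$. Define functions $H_1,\theta,H_2$ of $x\ge1$ by

$$\frac{H_1^2}{d(H_1)}=x,\qquad \frac{\theta^3}{d(\theta)}=x^2,\qquad H_2=h(\theta)=\frac{x\,d(\theta)}{\theta}=\frac{\theta^2}{x}.$$

When $d(t)=t^a$ with $0\le a<1$, we get $H_1(x)=x^{1/(2-a)}$ and $H_2(x)=x^{(1+a)/(3-a)}$.

**Lemma 1.3:** (i) $1\le H_2(x)\le\theta(x)\le x$, and $H_1$ and $\theta$ are $o(x)$. For $b\ge1$,

$$b^{1/2}\le\frac{H_1(bx)}{H_1(x)}\le b,\qquad b^{2/3}\le\frac{\theta(bx)}{\theta(x)}\le b,\qquad b^{1/3}\le\frac{H_2(bx)}{H_2(x)}\le b .$$

(ii) Let $\mathcal S\subset\{0,\dots,n-1\}$, and suppose $s'-s\ge\theta(s+1)$ whenever $s<s'$ are in $\mathcal S$. Then

$$\sum_{s\in\mathcal S}d(\theta(s+1))\le20H_2(n).$$

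**Proof:** Part (i) follows from the definitions, since $1\le d(by)/d(y)\le b$ and $d(y)=o(y)$.

For (ii), at most $2\cdot2^k/\theta(2^k)$ members of $\mathcal S$ satisfy $2^k\le s+1<2^{k+1}$. Each contributes at most $2d(\theta(2^k))$. The sum is thus at most $4\sum_{2^k\le n}H_2(2^k)\le4H_2(n)/(1-2^{-1/3})$. QED

**Remark 1.4:** In a replacement process a single horizon $n\ge2$ is easy to serve. Use $R_n$ for $t$ periods, replace, and use $R_n$ again. The regret at time $n$ is at most $f_n(t)+f_n(n-1-t)$. By (3), the mean of this over $t=0,\dots,n-1$ is at most $1+8D(n)$. Thus

$$-1\le\inf_Rr(n,R)\le1+8D(n).$$

## 2. Replacement Process: Non-random Rules

**Theorem 2.1:** Every replacement process of order $d$ has a non-random Markov rule $R$ with $r(n,R)\le cH_2(n)$ for all $n\ge1$.

**Proof:** The rule works in blocks, each beginning in state $0$. For a block beginning at time $s$, put $\tau=2\lceil\theta(s+1)\rceil$. By (3), Lemma 1.2 applies to $r(\cdot,R_\tau)$ with $Q=D(\tau)\le c\,d(\theta(s+1))$. Take $m$ from part (ii) of that lemma, use $R_\tau$ for $m$ periods, and replace. All the blocks are fixed in advance, so the rule is non-random Markov.

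A completed block has expected cost at most $8Q+1$. By Lemma 1.3(ii), the blocks completed by time $n$ cost at most $cH_2(n)$ together. The block in progress contributes at most $\sqrt{8\tau Q}\le cH_2(n)$. QED

The next example serves for all the lower bounds of this section and the next. Like the example in [10, Section 3], it is a ladder whose rungs lead to runs of increasing length.

**Example 2.2:** Fix $d$ and a number $A\ge1$, and put $B=A+4$. Let $\ell_0=1$, and for $k\ge1$ define $\ell_k$ by $h(\ell_k)=k$. Put $e_k=d(\ell_k)$. Then $1\le e_k\le k\le\ell_k$ for $k\ge1$. The actions are as follows.

- In every state we may *replace*, at cost $1$.
- In state $k=0,1,2,\dots$ we may *invest*, at cost $1$, and move to $k+1$.
- In state $k\ge1$ we may start a *run* of $k+\lceil A\ell_k\rceil$ periods, which passes through states of its own. Each of its first $k$ periods costs $-(k+1-e_k)/k$, and the others cost $0$. At the end of the run we must replace.

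For $d=1$ this says that an investment of $k$ units is recovered in full, after which the machine runs free of charge for $\lceil Ak^2\rceil$ periods.

A *cycle* extends from a visit to $0$ through the next replacement. Its *height* is the number of investments made in it so far. Three facts are immediate.

(a) The running cost of a cycle is never negative. It equals $1,2,\dots,k$ after the first $1,2,\dots,k$ investments.

(b) A cycle of height $k$ has running cost at least $e_k-1$, and at least $e_k$ once it is completed.

(c) A cycle of height $k$ has so far lasted at most $B\ell_k$ periods.

Repeating full cycles of height $k$ gives average cost at most $e_k/\ell_k$, which tends to $0$. With (a), this shows that $g=0$. Applying (2) to one such cycle and summing over cycles, we get

$$0\le V_\tau(0)\le\frac{2k^2/\tau+e_k-1+\gamma}{1-\gamma},\qquad \gamma=e^{-A\ell_k/\tau}. \tag{5}$$

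For $k=\lceil h(\tau)\rceil$ we have $k^2\le4\tau d(\tau)$ and $\tau\le\ell_k\le4\tau$. By (5) and (1), the process is of order $d$.

**Theorem 2.3:** In Example 2.2 every non-random rule satisfies $\rho(n,R)\ge H_2(n)/(2B)$ for all $n\ge1$.

**Proof:** The rule produces a single path. Let $\rho=\rho(n,R)$, which is at least $1$, and define $\ell$ by $h(\ell)=\rho$. Let $k_1,k_2,\dots$ be the heights at time $n$ of the cycles begun before $n$. By (a), $k_i\le\rho$, so $\ell_{k_i}\le\ell$. By (b) and (c),

$$2\rho\ge Z(n)+1\ge\sum_ie_{k_i}\ge\frac{d(\ell)}{\ell}\sum_i\ell_{k_i}\ge\frac{n\,d(\ell)}{B\ell}.$$

If $\ell\le\theta(n)$, the right side is at least $H_2(n)/B$. Otherwise $\rho=h(\ell)\ge H_2(n)$. QED

## 3. Replacement Process: Randomized Rules

By (3), $f_\tau$ is small on average, though it may have high and narrow peaks. If the last replacement took place at a random time, a given horizon is unlikely to fall on a peak.

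**Lemma 3.1:** Let $\tau_0=1$ and $\tau_j\ge2\tau_{j-1}$ for $j\ge1$, and let $L\ge4$. Every replacement process has a Markov rule $R$ such that, for all $n\ge1$,

$$r(n,R)\le\frac1{1-2/L}\sum_{j\ge1:\ \tau_j\le Ln}D(\tau_j)\;+\;c_L\max_{j\ge1:\ \tau_{j-1}\le Ln}\frac{\tau_j}{\tau_{j-1}}D(\tau_j),$$

where $c_L$ depends only on $L$.

**Proof:** The law $p_\tau$ gives the interval $[\tau/L,L\tau]$ probability at least $w=1-2/L$. Choose $\zeta_1,\zeta_2,\dots$ independently, where $\zeta_j$ has the law $p_{\tau_j}$ conditioned on $[\tau_j/L,L\tau_j]$. In phase $j$ use $R_{\tau_j}$ for $\zeta_j$ periods and then replace. This phase begins at $S_j=\sum_{i<j}(\zeta_i+1)$. Conditioning on all the $\zeta_j$, we have

$$r(n,R)\le\sum_jE\big[f_{\tau_j}(\zeta_j);\ S_{j+1}\le n\big]+\sum_j\sum_{t\ge1}P(S_j=n-t)\,P(\zeta_j\ge t)\,f_{\tau_j}(t).$$

By (3), the $j$th term of the first sum is at most $D(\tau_j)/w$. It vanishes unless $\tau_j\le Ln$.

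In the second sum, $P(\zeta_j\ge t)\le\tau_jp_{\tau_j}(t)/w$. Also $P(S_j=s)\le1/(w\tau_{j-1})$ for every $s$. This is trivial for $j=1$, and for $j\ge2$ it holds because $\zeta_{j-1}$ is an independent summand of $S_j$. So the $j$th term is at most $w^{-2}(\tau_j/\tau_{j-1})D(\tau_j)$.

That term vanishes unless $S_j<n<S_{j+1}$ is possible, which requires $\tau_{j-1}\le Ln$ and $n<4L\tau_j$. At most $4+2\log_2L$ indices meet both conditions. QED

The rule of the lemma replaces about once between $\tau_{j-1}$ and $\tau_j$. The next lemma shows that in Example 2.2 every rule with small regret must do something similar.

**Lemma 3.2:** Let $R$ be any rule in Example 2.2, and write $\rho(x)=\rho(x,R)$. Let $T\ge2B$, $0\le s\le T/4$, and $k=\lceil h(T/(2B))\rceil$. Then, except on an event of probability at most

$$16B^2\,\frac{s\,\rho(T)}{T\,d(T)}+\frac{4\rho(2k)}{k}, \tag{6}$$

the time interval $[3T/4,T)$ is covered by cycles which begin in $(s,T)$.

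**Proof:** By (c), a cycle which never reaches height $k$ lasts at most $T/2$ periods. The conclusion can therefore fail only if a cycle begun by time $s$ reaches height $k$. In that case (a) gives $\sum_{1\le t\le s+k}Z(t)\ge k^2/2$. Since $Z\ge0$, this has probability at most $2(s+k)\rho(s+k)/k^2$.

If $s<k$, this is at most the second term of (6). If $s\ge k$, it is at most the first term, because $k\ge h(T)/(2B)$. QED

**Theorem 3.3:** Write $\bar D=\limsup_{\tau\to\infty}D(\tau)$, and let $\epsilon>0$.

(i) Every replacement process of order $1$ has a Markov rule $R$ with

$$\limsup_{n\to\infty}\ r(n,R)\,\frac{\log\log n}{\log n}\le\bar D+\epsilon .$$

(ii) There is a replacement process of order $1$, with $\bar D\le1+\epsilon$, in which every rule satisfies

$$\liminf_{n\to\infty}\ \rho(n,R)\,\frac{\log\log n}{\log n}\ge1 .$$

**Proof:** (i) In Lemma 3.1 take $\tau_j/\tau_{j-1}=2+j/\log(j+1)$. Then $\log\tau_j\sim j\log j$. The number of $j$ with $\tau_j\le Ln$ is therefore asymptotic to $\log n/\log\log n$, and the last term in the lemma is of smaller order. The lim sup is at most $\bar D/(1-2/L)$. Choose $L$ large.

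(ii) Take Example 2.2 with $d=1$, so that $\kappa=e_k=1$ and $\ell_k=k^2$ for $k\ge1$. With $k=\lceil\tau^{1/2}A^{-1/4}\rceil$, (5) gives

$$\bar D\le1+\frac{2A^{-1/2}+e^{-\sqrt A}}{1-e^{-\sqrt A}} .$$

Fix $A$ so that this is at most $1+\epsilon$.

Let $n$ be large and put $y=\log n$. We need only consider $n$ for which $\rho(n)\le y/\log y$. Apply Lemma 3.2, with $s=T/y$, to each $T=n,\ n/y,\ n/y^2,\dots$ which is at least $y^2$. Here $y/(2B)\le k\le n/2$, so (6) is at most $(16B^2+8B)/\log y$.

The intervals $(T/y,T)$ are disjoint, and their number is asymptotic to $y/\log y$. With probability $1-o(1)$, uniformly in $T$, such an interval contains the beginning of a cycle, and hence the completion of the preceding one. Every completed cycle costs at least $1$. Thus $r(n,R)\ge(1-o(1))\,y/\log y$. QED

We now describe all the bounds which can be guaranteed for a given order.

**Theorem 3.4:** Let $d$ and $G$ be rate functions. The following are equivalent.

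(i) Every replacement process of order $d$ has a Markov rule with $r(n,R)\le cG(n)$ for all $n\ge1$.

(ii) Example 2.2, with $A=1$, has a rule with $r(n,R)\le cG(n)$ for all $n\ge1$.

(iii) $\displaystyle J(x):=\int_1^x\frac{d(t)}{\log\big(2+G(t)/d(t)\big)}\,\frac{\mathrm dt}{t}=O(G(x))$.

**Proof:** Put $q=2+G/d$ and $\lambda=\log q$, so that $\lambda\ge\log2$. Since $d$ and $G$ are rate functions,

$$S/T\le q(T)/q(S)\le T/S\qquad(1\le S\le T). \tag{7}$$

Clearly (i) implies (ii).

*(iii) implies (i).* If $G(t)\le d(t)$, then $q\le4$ on $[t,2t]$, and so $J(2t)\ge d(t)/2$. Hence (iii) gives $d\le cG$ everywhere.

Let $\tau_0=1$, and let $\tau_{j+1}$ be the largest $\tau\le\tau_jq(\tau_j)$ with $d(\tau)\le2d(\tau_j)$. Then $\tau_{j+1}\ge2\tau_j$, and

$$\frac{\tau_{j+1}}{\tau_j}\,d(\tau_{j+1})\le2q(\tau_j)d(\tau_j)\le cG(\tau_j).$$

For each $j$, either $d(\tau_{j+1})=2d(\tau_j)$ or $\tau_{j+1}=\tau_jq(\tau_j)$. In the first case $d(\tau_j)=d(\tau_{j+1})-d(\tau_j)$. In the second case (7) gives $\lambda\le2\lambda(\tau_j)$ on $[\tau_j,\tau_{j+1}]$, and so $d(\tau_j)\le2[J(\tau_{j+1})-J(\tau_j)]$. Therefore

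$$\sum_{j\le m}d(\tau_j)\le2d(\tau_m)+2J(\tau_m)\le cG(\tau_m).$$

Since $D\le c\,d$, Lemma 3.1 with $L=4$ gives $r(n,R)\le cG(4n)\le4cG(n)$.

*(ii) implies (iii).* Suppose $\rho(x)\le c_0G(x)$, with $c_0\ge1$. Put

$$b=64B^2c_0,\qquad s(T)=\frac{T}{b\,q(T)},\qquad W_T=(s(T),T].$$

With $s=s(T)$, the first term of (6) is at most $1/4$. Because $G(x)=o(x)$, the second term tends to $0$ and $s(T)\to\infty$. Choose $T_0\ge2B$ so that, for $T\ge T_0$, (6) is at most $1/2$ and $s(T)\ge1$.

Fix an integer $n\ge T_0$. For each cycle begun before $n$, place mass $e_k$ at its starting time, where $k$ is its height at time $n$. Let $\mu$ be the expectation of this random measure. By (b), its total mass is at most $r(n,R)+1\le2c_0G(n)$.

Let $T_0\le T\le n$. If the cycles beginning in $W_T$ cover $[3T/4,T)$, then by (c) their numbers $\ell_k$ add up to at least $T/(4B)$. Since $e_k\ge d(T)\min(1,\ell_k/T)$, their masses add up to at least $d(T)/(4B)$. Lemma 3.2 now gives

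$$d(T)\le8B\,\mu(W_T). \tag{8}$$

In particular, taking $n=\lceil T\rceil$, we have $d(T)\le cG(T)$ for $T\ge T_0$.

Divide $[T_0,n]$ into the set $U$ where $G(T)\le2G(s(T))$, and its complement $U'$.

Let $T\in U$ and $S\in W_T$. Then $q(T)\le2q(S)$ and $T/S\le bq(T)$. By (7), $q(S)\le bq(T)^2$. Taking logarithms,

$$\log(T/S)\le c\lambda(S),\qquad \lambda(S)\le c\lambda(T).$$

For fixed $S$, the integral of $1/(T\lambda(T))$ over $\{T\in U:S\in W_T\}$ is therefore bounded by a constant. By (8) and Fubini's theorem,

$$\int_U\frac{d(T)}{T\lambda(T)}\,\mathrm dT\le cG(n).$$

Now let $\nu$ be the Stieltjes measure of $G$ on $[1,n]$. For $T\in U'$ we have $\nu(W_T)\ge G(T)/2$. Also, for $S\in W_T$,

$$\frac{d(T)}{G(T)}\le\frac{c}{q(T)}\le\frac{cS}{T}.$$

Hence $d(T)\le c\int_{W_T}(S/T)\,\nu(\mathrm dS)$, and

$$\int_{U'}\frac{d(T)}{T\lambda(T)}\,\mathrm dT\le c\int\nu(\mathrm dS)\int_S^\infty\frac{S}{T^2}\,\mathrm dT\le cG(n).$$

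Thus $J(n)\le J(T_0)+cG(n)$. QED

**Corollary 3.5:** Let $d(t)=t^a$ with $0<a<1$. Every replacement process of order $d$ has a Markov rule with regret at most $cn^a$. In Example 2.2, with $A=1$, no rule has regret $o(n^a)$.

**Proof:** The function $G=d$ satisfies (iii). If some rule had regret $o(n^a)$, then (4), with the supremum taken over integers, would give a rate function $G=o(d)$ dominating that regret. But we have seen that (ii) forces $d\le cG$. QED

## 4. On Processes without a Replacement Action

In the proofs of this section we divide the costs by a constant, so that $V_\tau(j)\le d(\tau)$ for all $j,\tau$.

The first bound only puts numbers into the proof of [10, Theorem 3.1]. Under $R_\tau$ the expected cost at time $t$ is $EV_\tau(X_t)-\beta EV_\tau(X_{t+1})$. Summing, and using $|V_\tau|\le\tau$, we have from any initial state

$$E_{R_\tau}Z(m)\le2\tau+\frac m\tau\sup_jV_\tau(j). \tag{9}$$

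**Theorem 4.1:** Every process of order $d$ has a non-random Markov rule with $r(n,R)\le cH_1(n)$ for all $n\ge1$.

**Proof:** When $2^k\le t+1<2^{k+1}$, use $R_\tau$ with $\tau=H_1(2^k)$. By (9), any initial part of this block has expected cost at most $3H_1(2^k)$. Sum over $2^k\le n$, using Lemma 1.3(i). QED

Randomization again helps, but the argument of Section 3 is not available. The state at which a phase begins may now depend on the starting time, and the expected cost from that state need not be bounded below. So $R_\tau$ may incur a very large cost early, provided that it makes a large gain later. We shall take such an opportunity with a small probability, chosen so that the gain pays for the alternative.

**Theorem 4.2:** Every process of order $d$ has a Markov rule with $r(n,R)\le cH_2(n)$ for all $n\ge1$.

**Proof:** *Step 1: plain runs.* Fix a state $i$ and $\tau\in\{2,4,8,\dots\}$. Put

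$$f(t)=E_{R_\tau}[Z(t)\mid X_0=i],\qquad \alpha=\max_{t\ge0}\big(-f(t)\beta^{3t/4}\big)\ge0 .$$

The maximum exists because $|f(t)|\le t$. Since $1-\beta^{1/4}\ge1/(4\tau)$ and $\beta\ge1/2$, we have $\sum_tp_\tau(t)\beta^{-3t/4}\le8$. By (2),

$$\sum_tp_\tau(t)f^+(t)\le d(\tau)+8\alpha . \tag{10}$$

Call $\tau$ *tame* at $i$ if $\alpha\le d(\tau)$. In that case Lemma 1.2, with $Q=9d(\tau)$, provides a *plain run of scale $\tau$* from $i$. This consists of using $R_\tau$ for a fixed number of periods between $\tau/2$ and $\tau$. Its expected cost is at most $72d(\tau)$, and that of every initial part, including the whole, is at most $9h(\tau)$. A single period with any action has the same properties for $\tau=1$, and we call it a plain run of scale $1$.

*Step 2: the rule.* The rule works in stages. Suppose a stage begins at time $s$ in state $i$. Let $T$ be the least power of $2$ with $T\ge2\theta(s+1)$.

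If $T$ is tame at $i$, make a plain run of scale $T$. This is a stage of the *first kind*.

Otherwise let $\tau$ be the least of $2,4,\dots,T$ which is not tame at $i$. Let $u\ge1$ attain the maximum defining $\alpha$, and put

$$\Gamma=-f(u)=\alpha\beta^{-3u/4}>d(\tau),\qquad \pi=\frac{72d(\tau)}{72d(\tau)+\Gamma}.$$

With probability $\pi$ use $R_\tau$ for $u$ periods. With probability $1-\pi$, which is at least $1/73$, make a plain run of scale $\tau/2$. This is a stage of the *second kind*, with scale $\tau$. Its expected cost is at most $-\pi\Gamma+72(1-\pi)d(\tau)=0$.

*Step 3: one stage of the second kind.* For any stage, let $F(x)$ be the expected cost incurred in that stage during the first $x$ periods after its start, given its starting time and state. We claim that for a stage of the second kind

$$F(x)\le c\,h(\tau)\beta^{x/4}\le c\,h(\tau)e^{-x/(4\tau)}, \tag{11}$$

where $c$ is an absolute constant. If $x\ge\max(u,\tau)$, the stage is over and $F(x)\le0$. For smaller $x$ we bound the two branches separately.

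The first branch contributes a negative amount if $x\ge u$. If $x<u$, then by (10) and Lemma 1.2 it contributes

$$\pi f(x)\le\frac{72d(\tau)}{\alpha}\,\beta^{3u/4}\,\beta^{-x/2}\sqrt{18\tau\alpha}\le c\,h(\tau)\beta^{x/4},$$

because $\alpha>d(\tau)$.

The second branch contributes at most $9h(\tau)\le c\,h(\tau)\beta^{x/4}$ if $x<\tau$. If $\tau\le x<u$, it contributes at most $72d(\tau)$. Now $u\beta^{u/4}\le2\tau$, and so

$$d(\tau)<\alpha\le u\beta^{3u/4}\le2\tau\beta^{u/2}.$$

Multiplying by $d(\tau)$ and taking square roots gives $d(\tau)\le\sqrt2\,h(\tau)\beta^{x/4}$. This proves (11).

*Step 4: summation.* Let $S_k$ be the starting time of the $k$th stage, and $F_k$ its function. Conditioning on the start of each stage,

$$r(n,R)=E\sum_{k:\,S_k<n}F_k(n-S_k).$$

The length of a stage of the first kind is known at its start, and is at least $\theta(S_k+1)$. If the stage ends by time $n$, its term is at most $288\,d(\theta(S_k+1))$. By Lemma 1.3(ii), these terms add up to at most $cH_2(n)$ on every path. At most one such stage is unfinished at time $n$, and its term is at most $36H_2(n)$.

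Now fix $\tau$ and consider the stages of the second kind with scale $\tau$ which begin before $n$. Call one *long* if it lasts at least $\tau/4$ periods. Given the history at its start, each is long with probability at least $1/73$. The starting times of the long ones are at least $\tau/4$ apart. Therefore

$$E\sum_{\text{scale }\tau}e^{-(n-S_k)/(4\tau)}\le73\,E\sum_{\text{scale }\tau,\ \text{long}}e^{-(n-S_k)/(4\tau)}\le73\sum_{m\ge0}e^{-m/16}.$$

By (11), these stages contribute at most $c\,h(\tau)$. The scales which occur are powers of $2$ not exceeding $4\theta(n)$, and $h(2\tau)\ge\sqrt2\,h(\tau)$. The sum over scales is thus at most $c\,h(\theta(n))=cH_2(n)$. QED

## 5. Counterexamples

We show that Theorems 4.1 and 4.2 cannot be improved for any rate function $d$.

In both examples $Z(n)\ge0$ on every path from the initial state, and we shall verify that $\sup_jV_\tau(j)\le c\,d(\tau)$. Inequality (9) does not depend on the value of $g$, and so it then shows that $g=0$. Since $V_\tau(0)\ge0$, both examples satisfy Ross's condition (1) when $d=1$. We do not claim (1) for unbounded $d$.

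In the first example the peaks of the cost occur at fixed dates, so that randomization cannot spread them out.

**Example 5.1:** Let $t_0=0$, and define successively

$$\theta_j=\theta(t_j+1),\qquad w_j=2\lceil\theta_j\rceil,\qquad t_{j+1}=t_j+w_j .$$

Put $k_j=\lceil h(\theta_j)\rceil\le w_j/2$ and $\delta_j=d(\theta_j)/\theta_j$. Block $j$ is the interval $[t_j,t_{j+1})$. The state consists of the time and one of two lanes, and each block begins in the first lane.

- Staying in the first lane costs $1$ in each of the first $k_j$ periods of the block, $-1$ in each of the next $k_j$, and $0$ afterwards.
- In any period we may instead move to the second lane. That period and every remaining period of the block then cost $\delta_j$.

**Theorem 5.2:** Example 5.1 is of order $d$. For all large $n$, every rule satisfies $\rho(n,R)\ge H_2(n)/16$.

**Proof:** We may suppose $\tau\ge2$. Starting at time $t$, finish the current block in the second lane. In each later block use the first lane if $\theta_j\le\tau$, and the second lane otherwise.

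Blocks with $\theta_j>\tau$ cost at most $d(\tau)/\tau$ per period, and so contribute at most $d(\tau)$. If the current block has $\theta_j\le\tau$, it contributes at most $w_j\delta_j\le4d(\tau)$. A later block with $\theta_j\le\tau$ has $w_j\le4\tau$ and $k_j^2\le2w_jd(\tau)$. It contributes

$$\beta^{t_j-t}(1-\beta^{k_j})\sum_{0\le s<k_j}\beta^s\le\beta^{t_j-t}\,\frac{k_j^2}{\tau}\le\frac{c\,d(\tau)}{\tau}\sum_{t_j\le s<t_{j+1}}\beta^{s-t}.$$

These terms add up to at most $c\,d(\tau)$, so the process is of order $d$.

Now take any rule. Let $\pi_j$ be the probability that it stays in the first lane for the first $k_j$ periods of block $j$. Then $r(t_j+k_j,R)\ge\pi_jk_j$, and the expected cost of the whole block is at least $(1-\pi_j)w_j\delta_j/2$.

Since $\theta(n)=o(n)$, the blocks contained in $[n/2,n]$ have total length at least $n/4$ when $n$ is large. For these blocks, $k_j\ge H_2(n)/2$ and $\delta_j\ge H_2(n)/n$. If one of them has $\pi_j\ge1/2$, then $\rho(n,R)\ge H_2(n)/4$. If none has, then $r(n,R)\ge H_2(n)/16$. QED

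In the second example all past costs can be recovered, but only after their total has become large.

**Example 5.3:** A *free state* is a pair $(t,z)$, where $t$ is the time and $z\in[0,t]$ is the total cost so far. The initial state is $(0,0)$. In a free state the actions are as follows.

- *Drift*, at cost $(z+1)/(t+1)$.
- *Climb*, at cost $1$.
- *Settle*, which is allowed only if $z\ge H_1(t+1)$. There follow, without further choice, $\lceil z\rceil$ periods of cost $-z/\lceil z\rceil$ and then $\lceil z^2\rceil$ periods of cost $0$.

Each action ends in a free state. We keep only the states which can be reached from $(0,0)$, so the state space is denumerable. Note that drifting leaves the ratio $(z+1)/(t+1)$ unchanged, and climbing does not decrease it.

**Theorem 5.4:** Example 5.3 is of order $d$. Every non-random rule satisfies $r(n,R)\ge H_1(n)$ for infinitely many $n$.

**Proof:** Fix $\tau$, and let $W\le\tau$ be the supremum of $V_\tau^+$ over the free states. Settling involves no positive cost, so $V_\tau\le W$ in all states.

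Take a free state $(t,z)$ and put $\eta=H_1(t+1)$, so that $\eta^2=(t+1)d(\eta)$. Since $H_1(x)=o(x)$, there is a least integer $m\ge0$ such that

$$y:=z+m\ge\max\{\sqrt\tau,\ H_1(t+m+1)\}.$$

Consider climbing $m$ times and then settling. The settlement lasts at least $y^2\ge\tau$ periods, so what follows it contributes at most $W/e$. If $m=0$, this gives $V_\tau(t,z)\le W/e$.

Suppose $m\ge1$. Since $H_1(x)/x$ is nonincreasing, $H_1$ is subadditive. The minimality of $m$ gives

$$y-1\le\sqrt\tau+\eta+H_1(m)\le\sqrt\tau+\eta+m/2+c .$$

As $m\le y$, it follows that $y\le c(\eta+\sqrt\tau)$. During the plan the total cost never exceeds $y$, and it falls to $0$ within $m+\lceil y\rceil\le3y$ periods. By (2), there is a constant $c_1$ such that

$$V_\tau(t,z)\le\frac{3y^2}{\tau}-z+\frac We\le c_1\Big(\frac{\eta^2}{\tau}+1\Big)-z+\frac We .$$

There are two cases.

*Case (i):* $\tau(z+1)\ge c_1\eta^2$. Then $V_\tau(t,z)\le c_1+1+W/e$.

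*Case (ii):* $\tau(z+1)<c_1\eta^2$. Drift forever instead, at discounted cost $\tau(z+1)d(\eta)/\eta^2$. If $\tau\ge\eta$, this is at most $c_1d(\eta)\le c_1d(\tau)$. If $\tau<\eta$, then $m\ge1$ forces $z<\eta$, and the cost is at most $2\tau d(\eta)/\eta\le2d(\tau)$.

Hence $W\le c\,d(\tau)+W/e$, and the process is of order $d$.

A non-random rule produces a single path. If it settles infinitely often, then $r(n,R)\ge H_1(n)$ at each time $n$ when a settlement begins. Otherwise $(Z(n)+1)/(n+1)$ is positive and eventually nondecreasing. The regret then grows linearly, and so it eventually exceeds $H_1(n)$. QED
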